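# The Sliding-Bound Poisson Estimator for Exact Subsampling MCMC with Optimal Mean Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-Poisson likelihood estimator uses a soft lower bound, which the subsampled log-likelihood estimates are allowed to violate. We ask how much a violation has to cost. If the bound fails by $\delta$ on average, the mean sign of the block-Poisson estimator in the pseudo-marginal chain is $e^{-2\delta}$. We prove that the best possible value is exactly $1/(2e^{\delta}-1)$, among all unbiased estimators that cost no more when the bound holds. We construct one estimator that attains this value for every population, and its variance never exceeds that of the block-Poisson estimator. Halving the exponent changes the target of the chain qualitatively. With second order Taylor control variates, the block-Poisson target is improper in Poisson regression. In logistic regression its mean sign is exponentially small in the sample size whenever the proportion of events is below $0.1018\ldots$, and this constant is sharp. With the new estimator, the target is proper in both models, the mean sign tends to one, and the stationary subsample size stays bounded.

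**Keywords:** Control variates, Data subsampling, Lower bounds, Poisson estimator, Pseudo-marginal MCMC, Sign problem.

## 1. Introduction

Pseudo-marginal Markov chain Monte Carlo (MCMC) replaces the likelihood by an unbiased estimate (Andrieu and Roberts, 2009). For large datasets, subsampling gives cheap unbiased estimates of the log-likelihood. Without further information, such as a lower bound, these cannot be turned into a nonnegative unbiased estimate of the likelihood (Jacob and Thiery, 2015).

Quiroz et al. (2021) get around this with the block-Poisson estimator, whose lower bound is *soft*: it is permitted to fail. Their signed pseudo-marginal Metropolis–Hastings (PMMH) algorithm runs on the absolute value of the estimate and then corrects for the sign, following Lyne et al. (2015). The correction inflates the variance by the inverse square of the mean sign.

When the bound fails, the block-Poisson estimator keeps the same formula, and each violation contributes a negative factor. This is one of many ways to remain unbiased. Our article asks which way is best, and whether the choice matters.

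We obtain three results. First, we introduce the *sliding-bound estimator*. It equals the block-Poisson estimator unless a violation is observed, in which case it moves the bound to a random lower level. It has at most one negative factor, and none of its absolute moments of order at least one exceeds that of the block-Poisson estimator.

Second, its mean sign is exactly optimal, simultaneously for all populations, among unbiased estimators that are as cheap as the block-Poisson estimator when the bound holds. A companion inequality covers estimators of any cost.

Third, the gap between the two estimators determines where the target of the chain puts its mass. For logistic regression with rare events, the block-Poisson target gives exponentially more weight to the *negative* of the maximum likelihood estimate than to the estimate itself. The sliding-bound target converges to the posterior.

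Section 2 discusses earlier work. Section 3 defines the estimator and states its optimality. Section 4 uses it in the signed block PMMH algorithm, Section 5 treats the two regression models, and Section 6 concludes. The proofs are in Section S1 of the supplement.

## 2. Previous research

Unbiased series estimators of an exponential go back to Bhanot and Kennedy (1985) and Wagner (1988). Fearnhead et al. (2008) reduce the variance by changing the distribution of the number of factors. Such a change leaves the expected absolute value unchanged, and hence also the mean sign studied here. Chopin et al. (2024) develop series estimators for other smooth functions.

Jacob and Thiery (2015) give the closest lower bound. By contaminating the input with rare extreme values, they show that negative estimates are unavoidable, but they do not quantify the negative mass. Part (ii) of our Theorem 2 builds on their contamination argument.

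Quiroz et al. (2021) and Yang et al. (2022) tune the block-Poisson estimator using the probability that a freshly drawn estimate is positive. Jin et al. (2022) set negative Poisson estimates to zero and bound the resulting bias. Lu et al. (2026) propose a signed estimator that is exact for Gaussian inputs. They monitor the same weighted mean sign as we do, a standard quantity in computational physics (Troyer and Wiese, 2005), and they assume that the absolute measure is finite. We know of no earlier result that determines the best mean sign over a class of arbitrary unbiased algorithms.

Our construction writes a difference of two exponentials as an integral along a path, as in path sampling (Gelman and Meng, 1998). Here the path is indexed by the lower bound.

## 3. The sliding-bound estimator

### 3.1. Mean sign and cost

Write the likelihood of $n$ observations as $L=\exp(\sum_k\ell_k)=\exp(q+d)$. Here $q=\sum_kq_k$ is a known sum of control variates, $d_k=\ell_k-q_k$ and $d=\sum_kd_k$. We suppress the parameter $\theta$ in this section. A *batch* is the variable
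$$X=\frac nm\sum_{i=1}^m d_{u_i},$$
where the $u_i$ are independent and uniform on $\{1,\dots,n\}$. More generally, $X$ may have any law $P$ with a finite mean $d=d(P)$.

An *estimator* is a randomized algorithm that reads independent batches $X_1,X_2,\dots$ one at a time, stops after an almost surely finite number $N\ge0$ of them, and returns $\widehat L$. It is *unbiased* if $\widehat L$ is integrable with mean $e^{q+d(P)}$ for every $P$ with a finite mean. This is the model of Jacob and Thiery (2015), with negative outputs allowed. Define
$$R(P):=\frac{\mathrm E_P|\widehat L|}{L},\qquad K(P):=\frac{\mathrm E_P[N|\widehat L|]}{L},\qquad \overline N(P):=\frac{K(P)}{R(P)}.$$

A signed pseudo-marginal chain weights each outcome by $|\widehat L|$. At stationarity, given $\theta$, its mean sign is therefore $1/R$, and its current estimate uses $\overline N$ batches on average. The mean sign that governs the variance is this weighted one, which differs from the mean sign of a fresh estimate. We call $K$ the *cost*. Since $R\ge1$, it is at most $\overline NR^2$, the number of batches times the variance inflation.

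Fix a soft lower bound $a\in\mathbb R$ and a rate $\lambda>0$. After pooling its blocks, the block-Poisson estimator is
$$\widehat L_B=e^{q+a+\lambda}\prod_{i=1}^{M}\frac{X_i-a}{\lambda},\qquad M\sim\mathrm{Pois}(\lambda). \tag{3.1}$$
We measure the failure of the bound by
$$D:=(a-X)^+,\qquad \delta:=\mathrm E[D].$$
The following calculation is elementary.

**Lemma 1.** *The block-Poisson estimator has $R_B=e^{2\delta}$ and $\overline N_B=\mathrm E|X-a|=d-a+2\delta$. In particular, $K_B=d-a$ if $X\ge a$ almost surely.*

### 3.2. The estimator and its properties

**Definition 1.** Draw $M\sim\mathrm{Pois}(\lambda)$ batches. If none is below $a$, the sliding-bound estimator $\widehat L_S$ is given by (3.1). Otherwise, let $X_I$ be a smallest batch and move the bound to
$$b=a-V(a-X_I),\qquad V\sim\mathrm{Uniform}(0,1).$$
Draw $M'\sim\mathrm{Pois}(a-b)$ further batches, and set
$$\widehat L_S:=e^{q+a+\lambda}\,\frac{X_I-a}{\lambda}\prod_{\substack{i\le M+M'\\ i\ne I}}\frac{(X_i-b)^+}{\lambda+a-b}. \tag{3.2}$$

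The estimator needs no new tuning parameters and no knowledge of $P$.

**Theorem 1.** *For every $P$ with a finite mean:*

*(i) $\mathrm E[\widehat L_S]=L$.*

*(ii) $R_S=2e^{\delta}-1$.*

*(iii) Let $s\ge1$, $\mathrm E|X|^s<\infty$ and $x_s=\lambda^{1-s}\mathrm E[D^s]$. Then*
$$\mathrm E|\widehat L_S|^s\le(1+x_s)e^{-x_s}\,\mathrm E|\widehat L_B|^s .$$
*In particular, $\mathrm V[\widehat L_S]\le\mathrm V[\widehat L_B]$.*

*(iv) $\mathrm E[N]\le\lambda(1+\delta/2)$, and*
$$\overline N_S\le\overline N_B+\int_0^\infty z\Pr(D>z)\,e^{-\mathrm E\min(D,z)}\,dz\le\overline N_B+\tfrac12\mathrm E[D^2].$$

For small $\delta$ the two mean signs agree to first order. For large $\delta$ the variance inflation $R^2$ falls from $e^{4\delta}$ to less than $4e^{2\delta}$.

The extra batches are needed only for Part (iii). Parts (i) and (ii) still hold if no extra batches are drawn and (3.2) is replaced by
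$$e^{q+b+\lambda}\,\frac{X_I-a}{\lambda}\prod_{i\le M,\ i\ne I}\frac{(X_i-b)^+}{\lambda}. \tag{3.3}$$

### 3.3. Optimality

The next theorem is our main result. The competing estimators may stop adaptively and need not have a product form.

**Theorem 2.** *Let $\widehat L$ be any unbiased estimator and let $P$ have a finite mean.*

*(i) Suppose that $\widehat L$ costs no more than $\widehat L_B$ when the bound holds, that is, $K(Q)\le d(Q)-a$ for every law $Q$ on $[a,\infty)$ with a finite mean. Then*
$$R(P)\ge 2e^{\delta}-1 .$$
*The sliding-bound estimator satisfies the hypothesis and gives equality for every $P$.*

*(ii) Drop the hypothesis in (i). Let $\varepsilon=P(X<a)<1$ and $Q=P(\,\cdot\mid X\ge a)$, and suppose that $K(Q)<\infty$. Then*
$$\log\frac{1+R(P)}2\ \ge\ \delta+\varepsilon K_B(Q)+K(Q)\log(1-\varepsilon).$$

Part (ii) shows that Part (i) is stable. For $\varepsilon\le1/2$, its right side is at least
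$$\delta-\varepsilon\{K(Q)-K_B(Q)\}-\varepsilon^2K(Q).$$
An extra unit of cost thus reduces the bound by about $\varepsilon$. This is also the rate at which $\delta$ falls when that unit is spent on lowering $a$.

Part (ii) gives a sharp threshold for Gaussian batches.

**Corollary 1.** *Let $P=\mathcal N(d,\sigma^2)$, $\lambda=\alpha\sqrt{\sigma^2\log\sigma^2}$ and $a=d-\lambda$, with $\alpha>0$ fixed and $\sigma\to\infty$. Let $Q=P(\,\cdot\mid X\ge a)$.*

*(i) If $\alpha<1$, every unbiased estimator with $K(Q)\le\lambda$ has $\log R(P)\ge\delta=\sigma^{1-\alpha^2+o(1)}$.*

*(ii) The sliding-bound estimator has $\overline N_S\le(1+o(1))\lambda$ under both $P$ and $Q$. If $\alpha<1$, then $\log R_S(P)\sim\delta$. If $\alpha\ge1$, then $R_S(P)\to1$.*

Quiroz et al. (2021) find numerically that their optimal $\lambda$ grows like the batch variance to the power $0.49$. By Corollary 1, no unbiased estimator can keep its mean sign away from zero with less than square-root growth in cost. Estimators that are exact only for Gaussian batches escape this bound because they need not be unbiased under $Q$.

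Theorem 2 treats the batches as a black box. A similar bound holds for algorithms that choose which observations to read, including those that sample without replacement.

**Lemma 2.** *Let $m=1$. Consider an algorithm that queries the $d_k$ by index, possibly adaptively, and let $N$ count the distinct indices queried. Suppose that it is unbiased for every $(d_1,\dots,d_n)\in\mathbb R^n$. Suppose also that it is nonnegative and has $K\le d-a$ whenever $\min_k nd_k\ge a$. Then, for every dataset,*
$$R\ge2(1-\kappa)e^{\delta}-1,\qquad \kappa:=\frac{\mathrm E[(X-a)^2]}{2n}.$$

## 4. The signed block PMMH algorithm

The new estimator supports block updating. Let $\Pi_1,\dots,\Pi_G$ be independent Poisson processes of rate $1/G$ on $[0,\infty)$, and mark each point with $m$ uniform indices. The points in $[0,\lambda]$ supply the first $M$ batches, and those in $(\lambda,\lambda+a-b]$ supply the other $M'$. Points are generated when first needed and are kept until their block is refreshed. Put $u=(\Pi_1,\dots,\Pi_G,V)$, with law $p_U$, and count $V$ as part of the first block. Let $p_\Theta$ be the prior density and $q_\Theta$ a proposal density.

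> **Algorithm 1.** Start from $(\theta,u)$ with $\widehat L_S(\theta,u)p_\Theta(\theta)\ne0$. For $i=1,\dots,T$:
> 1. Obtain $u'$ by redrawing one block of $u$, chosen uniformly. Draw $\theta'\sim q_\Theta(\theta;\cdot)$.
> 2. Move to $(\theta',u')$ with probability
> $$1\wedge\frac{|\widehat L_S(\theta',u')|\,p_\Theta(\theta')\,q_\Theta(\theta';\theta)}{|\widehat L_S(\theta,u)|\,p_\Theta(\theta)\,q_\Theta(\theta;\theta')}.$$
> 3. Record the current parameter $\theta^{(i)}$ and the sign $s^{(i)}$ of the current estimate.
>
> Return $\widehat{\mathrm E}_\pi[\psi]=\sum_i\psi(\theta^{(i)})s^{(i)}\big/\sum_is^{(i)}$.

This is the sampler of Quiroz et al. (2021) with $\widehat L_S$ in place of $\widehat L_B$.

Let $\pi$ be the posterior and $Z=\int Lp_\Theta\,d\theta$. For any unbiased estimator, put $C(\theta)=L(\theta)R(\theta)$ and $\overline C=\int Cp_\Theta\,d\theta$. If $\overline C<\infty$, the chain targets the *absolute measure* $\overline\pi\propto|\widehat L|\,p_\Theta\,p_U$. Its $\theta$-marginal is $Cp_\Theta/\overline C$, and the sign $S$ has mean
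$$\mathrm E_{\overline\pi}[S]=Z/\overline C=1/\mathrm E_\pi[R]. \tag{4.1}$$

With independent draws from $\overline\pi$, the delta method gives the ratio estimator the asymptotic variance
$$\mathrm E_\pi[R]\;\mathrm E_\pi\big[R\,(\psi-\mathrm E_\pi\psi)^2\big].$$
Theorem 2(i) bounds $R$ at each $\theta$. Hence, within the class in that theorem, $\widehat L_S$ maximizes (4.1) and minimizes this variance for every model, dataset, prior and function $\psi$.

**Lemma 3.** *Suppose that $\overline C<\infty$ and that $p_\Theta$ and $q_\Theta$ are everywhere positive. Suppose also that $\min_knd_k(\theta)>a$ on a set of positive Lebesgue measure. If $\mathrm E_{\overline\pi}|\psi|<\infty$, then $\widehat{\mathrm E}_\pi[\psi]\to\mathrm E_\pi[\psi]$ almost surely in Algorithm 1, from $\overline\pi$-almost every initial state.*

## 5. Applications

### 5.1. Models and control variates

Let $\ell_k(\theta)=y_kx_k^\top\theta-A(x_k^\top\theta)$ up to a constant, with $\theta\in\mathbb R^p$. Logistic regression has $A(\eta)=\log(1+e^\eta)$ and Poisson regression has $A(\eta)=e^\eta$. The prior is $\mathcal N(0,\Sigma)$.

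We assume that a maximum likelihood estimate $\theta^\star$ exists, and take $q_k$ to be the second order Taylor expansion of $\ell_k$ at $\theta^\star$ (Bardenet et al., 2017). The bound $a$ does not depend on $\theta$, as in the tuning algorithm of Quiroz et al. (2021). Write
$$\eta_k=x_k^\top\theta^\star,\qquad \mu_k=A'(\eta_k),\qquad J=\sum_kA''(\eta_k)x_kx_k^\top .$$
The next assumption is used only for statements about $n\to\infty$.

**Assumption 1.** *The dimension $p$ and the matrix $\Sigma$ are fixed, and $-n\le a\le-1$. For a constant $c_0$, we have $\|x_k\|\le c_0$, $\|\theta^\star\|\le c_0$ and $n^{-1}\sum_kx_kx_k^\top\succeq I/c_0$.*

### 5.2. The absolute measure of the block-Poisson estimator

Let $\eta_c=2.177\ldots$ be the positive root of $\sinh\eta=2\eta$, and put
$$\mu_c:=(1+e^{\eta_c})^{-1}=0.1018\ldots.$$
Define
$$g(\mu):=2\mu(1-\mu)\,\eta\,(\sinh\eta-2\eta),\qquad \eta=\log\frac{\mu}{1-\mu}.$$
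The function $g$ is positive on $(0,\mu_c)$.

**Theorem 3.** *Consider the block-Poisson estimator with any $a$, $\lambda$ and $m$.*

*(i) In Poisson regression with some $x_k\neq0$, we have $\overline C=\infty$.*

*(ii) In logistic regression, $\overline C<\infty$. If the model has an intercept and the proportion of events satisfies $\bar y<\mu_c$, then for any covariates*
$$\mathrm E_{\overline\pi}[S]\le\det(I+2\Sigma J)^{1/2}\exp\Big\{\tfrac12\theta^{\star\top}\Sigma^{-1}\theta^\star-2a-n\,g(\bar y)\Big\}. \tag{5.1}$$

*(iii) In logistic regression under Assumption 1, if $\max_k|\eta_k|\le\eta_c-\zeta$ for a fixed $\zeta>0$, then $\mathrm E_{\overline\pi}[S]\to1$.*

Suppose that Assumption 1 holds and that $\bar y$ tends to a limit in $(0,\mu_c)$. Then (5.1) is exponentially small whenever $|a|=o(n)$. Taking $|a|$ of order $n$ gives up subsampling, because $\overline N_B=|a|$ at $\theta^\star$. Part (iii), applied to the model with only an intercept, shows that $\mu_c$ cannot be replaced by a larger constant.

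As an example, $g(0.01)\approx3.67$. With one million observations and one per cent events, the leading term in the exponent of (5.1) is about $-3.67\times10^6$.

Since $C=L$ wherever the bound holds, the mass of $\overline\pi$ on that region is also at most the right side of (5.1). The proof finds the excess mass near $-\theta^\star$, where every fitted probability $\mu_k$ is replaced by $1-\mu_k$.

Theorem 3 concerns the stationary law. A chain started at $\theta^\star$ may stay nearby for an extremely long time and give accurate answers, so the theorem does not contradict the experiments of Quiroz et al. (2021). It does show that, in these cases, such accuracy cannot be explained by convergence to $\overline\pi$.

### 5.3. The absolute measure of the sliding-bound estimator

**Theorem 4.** *Consider the sliding-bound estimator in either model, with any $a<0$, $\lambda$ and $m$.*

*(i) For every dataset, $\overline C\le2L(\theta^\star)$. Lemma 3 applies for any everywhere positive proposal density.*

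*(ii) Under Assumption 1, there are constants $c,c'>0$ such that*
$$\|\overline\pi(d\theta)-\pi(d\theta)\|_{\mathrm{TV}}\le1-\mathrm E_{\overline\pi}[S]\le c'e^{-cn^{1/3}},\qquad \mathrm E_{\overline\pi}[N]\le|a|+1+c'e^{-cn^{1/3}}.$$

The failures in Theorem 3 could also be avoided by evaluating the full likelihood outside a region chosen for the model at hand. The sliding-bound estimator requires no such choice.

## 6. Conclusions

Among unbiased estimators that are as cheap as the block-Poisson estimator when its bound holds, the largest possible mean sign is $1/(2e^\delta-1)$. One estimator attains this value for all populations, without increasing the variance. In Poisson regression and in logistic regression with rare events, the improvement turns an improper or misplaced absolute measure into one that converges to the posterior.

These results concern the estimator and the stationary law. We do not bound the autocorrelation of Algorithm 1 or the cost of its rejected proposals, so we do not claim that it minimizes total computing time.

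---

# Supplement

## S1. Proofs

In Sections S1.1 and S1.2 we take $q=0$, which loses no generality. For any unbiased estimator, $\mathrm E[\widehat L^+]=L(1+R)/2$.

### S1.1. Proofs for Sections 3.1 and 3.2

We use two standard facts. First, if $M\sim\mathrm{Pois}(t)$ and $f(X)$ is integrable, then conditioning on $M$ gives
$$\mathrm E\prod_{i\le M}f(X_i)=e^{t(\mathrm Ef-1)},\qquad \mathrm E\Big[M\prod_{i\le M}f(X_i)\Big]=t\,\mathrm Ef\;e^{t(\mathrm Ef-1)}. \tag{S1}$$
Second, for a Poisson process $\Pi$ with intensity $\nu$ and a measurable $F\ge0$, the Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that
$$\mathrm E\sum_{\xi\in\Pi}F(\xi,\Pi\setminus\{\xi\})=\int\mathrm E[F(\xi,\Pi)]\,\nu(d\xi). \tag{S2}$$

**Proof of Lemma 1.** Apply (S1) with $t=\lambda$ and $f(x)=|x-a|/\lambda$, and use $\mathrm E|X-a|=d-a+2\delta$. ∎

**Proof of Theorem 1.** Let $\Pi=\{(t_i,X_i)\}$ be a Poisson process on $[0,\infty)\times\mathbb R$ with intensity $dt\otimes P$, independent of $V$. For $z\ge0$, define
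$$W_z(\Pi):=e^{a+\lambda}\prod_{t_i\le\lambda+z}\frac{(X_i-a+z)^+}{\lambda+z},\qquad \delta_z:=\mathrm E(D-z)^+ .$$
We have $\mathrm E(X-a+z)^+=d-a+z+\delta_z$. If $M_z$ is the number of factors in $W_z$, then (S1) gives
$$\mathrm E[W_z]=e^{d+\delta_z},\qquad \mathrm E[M_zW_z]=(d-a+z+\delta_z)\,e^{d+\delta_z}. \tag{S3}$$

With $D_i=(a-X_i)^+$, Definition 1 can be written as
$$\widehat L_S=W_0(\Pi)-\sum_{t_i\le\lambda}\frac{D_i}{\lambda}\,W_{VD_i}\big(\Pi\setminus\{(t_i,X_i)\}\big). \tag{S4}$$
To see this, suppose first that no batch with $t_i\le\lambda$ is below $a$. Then the sum vanishes and $W_0$ equals (3.1). Otherwise $W_0=0$. A term with $i\ne I$ and $D_i>0$ contains the factor $(X_I-a+VD_i)^+$, which is zero because $X_I\le X_i=a-D_i$. The term $i=I$ gives (3.2).

This also shows that at most one term of (S4) is nonzero. In particular, $\widehat L_S^+=W_0$.

*Parts (i) and (ii).* Since $\delta_z=\int_z^\infty\Pr(D>t)\,dt$, we have
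$$\int_0^\infty\Pr(D>z)\,e^{\delta_z}\,dz=e^\delta-1. \tag{S5}$$
By (S2), (S3) and the substitution $z=vD$,
$$\mathrm E[\widehat L_S^-]=\mathrm E\Big[D\int_0^1e^{d+\delta_{vD}}\,dv\Big]=\int_0^\infty\Pr(D>z)\,e^{d+\delta_z}\,dz=e^d(e^\delta-1).$$
Also $\mathrm E[\widehat L_S^+]=e^{d+\delta}$. Subtracting proves (i), and adding proves (ii).

For the variant (3.3), repeat the argument with $W_z$ replaced by $e^{a-z+\lambda}\prod_{t_i\le\lambda}\{(X_i-a+z)^+/\lambda\}$. By (S1), this has the same mean.

*Part (iii).* Let $\varphi(x)=\{(1+x)^+\}^s-1$ and $t=\lambda+z$. By (S1),
$$\log\mathrm E[W_z^s]=s(a+\lambda)+\mathrm E\Big[t\,\varphi\Big(\frac{X-a-\lambda}{t}\Big)\Big].$$
The function $\varphi$ is convex with $\varphi(0)=0$, so $t\varphi(x/t)$ is nonincreasing in $t>0$. Hence $\mathrm E[W_z^s]\le\mathrm E[W_0^s]$.

As at most one term of (S4) is nonzero, $|\widehat L_S|^s$ is the sum of the $s$th powers of the absolute values of the terms. Then (S2) gives
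$$\mathrm E|\widehat L_S|^s\le\mathrm E[W_0^s]\big(1+\lambda\,\mathrm E[(D/\lambda)^s]\big)=(1+x_s)\,\mathrm E[W_0^s].$$
Finally, $|X-a|^s=\{(X-a)^+\}^s+D^s$, so (S1) gives $\mathrm E|\widehat L_B|^s=e^{x_s}\mathrm E[W_0^s]$.

*Part (iv).* We have
$$\mathrm E[M']=\tfrac12\mathrm E\max_{i\le M}D_i\le\tfrac12\mathrm E\sum_{i\le M}D_i=\lambda\delta/2,$$
which proves the first claim. A nonzero term in the sum in (S4) uses one batch more than the number of factors in its $W$. By (S2) and (S3),
$$K_S=(d-a+\delta)e^\delta+\int_0^\infty\Pr(D>z)\,e^{\delta_z}\,(1+d-a+\delta_z+z)\,dz .$$
Using $\delta_z\le\delta$ and (S5),
$$K_S\le(d-a+\delta)R_S+(e^\delta-1)+\int_0^\infty z\Pr(D>z)\,e^{\delta_z}\,dz .$$
Divide by $R_S\ge e^\delta$. The second claim follows from $1-e^{-\delta}\le\delta$, the identity $\delta-\delta_z=\mathrm E\min(D,z)$, and Lemma 1. ∎

### S1.2. Proofs for Section 3.3

For each $j$, the variable $\widehat L\,1\{N=j\}$ is a function of $X_1,\dots,X_j$ and the internal randomness of the algorithm. Its expectation is therefore an integral against the $j$-fold product of the law of a batch.

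**Proof of Theorem 2.** *Part (i).* Let $r_0=P(X>a)$ and $H=P(\,\cdot\mid X>a)$. If $r_0=0$, let $H$ be the point mass at $a+1$. Put $\beta=d(H)-a>0$. In both cases,
$$P\ge r_0H,\qquad a+r_0\beta=a+\mathrm E_P(X-a)^+=d+\delta. \tag{S6}$$

Let $\Delta_a$ be the point mass at $a$, and put $Q_r=rH+(1-r)\Delta_a$ for $0\le r\le1$. This law is supported on $[a,\infty)$ and has mean $a+r\beta$.

Let $c^\pm_{ij}$ be the expectation of $\widehat L^\pm1\{N=i+j\}$ when $i$ of the first $i+j$ batches have law $H$ and the other $j$ equal $a$, summed over all choices of their positions. Put
$$c_{ij}=c_{ij}^+-c_{ij}^-,\qquad \bar c_{ij}=c_{ij}^++c_{ij}^-,\qquad w_{ij}(r)=r^i(1-r)^j .$$
Expand the products of $Q_r$. Integrability, unbiasedness and the cost hypothesis give $\sum\bar c_{ij}w_{ij}(r)<\infty$ and
$$\sum_{i,j}c_{ij}w_{ij}(r)=e^{a+r\beta},\qquad \sum_{i,j}(i+j)\,\bar c_{ij}w_{ij}(r)\le r\beta\,e^{a+r\beta} \tag{S7}$$
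for all $r\in[0,1]$.

Since $|w_{ij}'(r)|\le(i+j)w_{ij}(r)/\{r(1-r)\}$, the inequality in (S7) shows that $\sum\bar c_{ij}|w'_{ij}|$ is locally bounded on $(0,1)$. By Fubini's theorem, the identity in (S7) can be differentiated term by term for almost every $r$. Fix such an $r\in(0,1/2)$. Then
$$r\beta\,e^{a+r\beta}=\sum_{i,j}\Big(i-\frac{r}{1-r}\,j\Big)c_{ij}w_{ij}(r)\le\sum_{i,j}\Big(i+\frac r{1-r}\,j\Big)\bar c_{ij}w_{ij}(r).$$
Combining this with the inequality in (S7) gives
$$\Big(1-\frac r{1-r}\Big)\sum_{i,j}j\,\bar c_{ij}w_{ij}(r)\le0 .$$
Therefore $\bar c_{ij}=0$ whenever $j\ge1$.

The identity in (S7) now reads $\sum_ic_{i0}r^i=e^{a+r\beta}$ for every $r\in[0,1]$. By (S6),
$$\mathrm E_P[\widehat L^+]\ge\sum_ic_{i0}^+r_0^i\ge e^{a+r_0\beta}=e^{d+\delta},$$
which is the stated bound.

When the bound holds, $\widehat L_S$ and $\widehat L_B$ are the same algorithm, so $\widehat L_S$ satisfies the hypothesis by Lemma 1. Equality follows from Theorem 1(ii).

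*Part (ii).* Since $P\ge(1-\varepsilon)Q$, summing over the values of $N$ gives
$$\mathrm E_P[\widehat L^+]\ge\mathrm E_Q\big[\widehat L^+(1-\varepsilon)^N\big].$$
Let $\omega=e^{-d(Q)}\mathrm E_Q[\widehat L^+]\ge1$. Weight the law of the algorithm under $Q$ by $\widehat L^+$ and normalize. Under the resulting law, $N$ has mean at most $K(Q)/\omega\le K(Q)$. By Jensen's inequality,
$$\mathrm E_P[\widehat L^+]\ge\omega\,e^{d(Q)}(1-\varepsilon)^{K(Q)}\ge e^{d(Q)}(1-\varepsilon)^{K(Q)}.$$
Finally,
$$d(P)-a=(1-\varepsilon)\{d(Q)-a\}-\delta, \tag{S8}$$
so $d(Q)-d(P)=\delta+\varepsilon K_B(Q)$. Divide the previous bound by $e^{d(P)}$ and take logarithms. ∎

**Proof of Corollary 1.** Let $t=\lambda/\sigma=\alpha\sqrt{2\log\sigma}$, and let $\xi$ be standard normal with density $\phi$. For $j=0,1,2$,
$$\mathrm E[(\xi-t)^j;\ \xi>t]\sim j!\,\phi(t)/t^{j+1},\qquad \phi(t)=\sigma^{-\alpha^2}/\sqrt{2\pi}.$$
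Hence $\varepsilon\to0$,
$$\delta\sim\frac{\sigma^{1-\alpha^2}}{\sqrt{2\pi}\,t^2}=o(\lambda),\qquad \mathrm E[D^2]=O(\sigma^{2-\alpha^2}/t^3).$$
By (S8), $K_B(Q)=(\lambda+\delta)/(1-\varepsilon)\sim\lambda$.

For (i), note that $\varepsilon K_B(Q)\ge\lambda\varepsilon/(1-\varepsilon)\ge-\lambda\log(1-\varepsilon)$. Theorem 2(ii) then gives $R(P)\ge2e^\delta-1\ge e^\delta$.

For (ii), the claims about $R_S$ follow from Theorem 1(ii). We also have $\overline N_S(Q)=K_B(Q)\sim\lambda$ and $\overline N_B(P)=\lambda+2\delta\sim\lambda$. It remains to show that the integral in Theorem 1(iv) is $o(\lambda)$.

If $\alpha\ge1$, the integral is at most $\mathrm E[D^2]/2=o(\lambda)$. If $\alpha<1$, split it at $z=\sigma$. By (S5), it is at most
$$\sigma+\tfrac12e^{-(\delta-\delta_\sigma)}\,\mathrm E[D^2].$$
Here $\delta_\sigma/\delta=\mathrm E(\xi-t-1)^+/\mathrm E(\xi-t)^+\to0$, and $\delta$ grows like a positive power of $\sigma$. The bound is therefore $\sigma+o(1)=o(\lambda)$. ∎

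**Proof of Lemma 2.** Let $z_k=(d_k-a/n)^+$, and consider the modified data $\widetilde d_k=a/n+z_k$. They satisfy the bound and sum to $d+\delta$. Write $\widetilde{\mathrm E}$ for expectation when the algorithm runs on these data, and put
$$\rho_k=e^{-(d+\delta)}\,\widetilde{\mathrm E}[\widehat L;\ k\text{ is queried}].$$

Lowering $\widetilde d_k$ to $a/n$ preserves the bound and multiplies the likelihood by $e^{-z_k}$. Runs that do not query $k$ are unaffected, and the other runs have nonnegative output. Hence $1-\rho_k\le e^{-z_k}$, and so $\rho_k\ge z_k-z_k^2/2$.

The cost hypothesis says that $\sum_k\rho_k\le\sum_kz_k$. Therefore
$$\sum_{k:\,z_k=0}\rho_k\le\tfrac12\sum_kz_k^2\le\kappa .$$
The original and modified data differ only at indices with $z_k=0$. Runs that query none of these indices are the same on both datasets. A union bound gives $\mathrm E[\widehat L^+]\ge(1-\kappa)e^{d+\delta}$. ∎

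### S1.3. Proof for Section 4

**Proof of Lemma 3.** The block proposal is reversible with respect to $p_U$. Hence Algorithm 1 is a Metropolis–Hastings chain on $\{\widehat L_S\ne0\}$ with invariant law $\overline\pi$.

Let $\Theta_0$ be the set in the statement. For $\theta\in\Theta_0$, we have $\widehat L_S(\theta,u)>0$ for every $u$, so every proposal into $\Theta_0$ has a positive acceptance probability. From any state, the chain can refresh blocks $1,\dots,G$ in turn while proposing parameters in $\Theta_0$. It is therefore irreducible with respect to the product of Lebesgue measure on $\Theta_0$ and $p_U$.

An irreducible chain with an invariant probability satisfies the strong law for integrable functions from almost every initial state (Meyn and Tweedie, 2009, Chapter 17). Apply this to $\psi S$ and $S$. By unbiasedness, their means are $\mathrm E_\pi[\psi]Z/\overline C$ and $Z/\overline C>0$. ∎

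### S1.4. Proofs for Section 5

Write $L^\star=L(\theta^\star)$, $v=\theta-\theta^\star$ and $h_k=x_k^\top v$. Define the nonnegative quantities
$$F_k=A(\eta_k+h_k)-A(\eta_k)-\mu_kh_k,\qquad T_k=\tfrac12A''(\eta_k)h_k^2 .$$
Then $d_k=T_k-F_k$. Since the score vanishes at $\theta^\star$, we also have $L=L^\star\exp(-\sum_kF_k)$.

For every batch size $m$, Jensen's inequality gives
$$a-d\le\delta\le\sum_k(a/n-d_k)^+\le a^++\sum_k(F_k-T_k)^+ .$$
Let $C_B$ and $C_S$ denote $C$ for the two estimators. By Lemma 1 and Theorem 1(ii),
$$C_B(\theta)\ge L^\star\exp\Big\{2a+\sum_k(F_k-2T_k)\Big\}, \tag{S9}$$
$$C_B(\theta)\le L^\star\exp\Big\{2a^+-\sum_k\min(F_k,\,2T_k-F_k)\Big\}, \tag{S10}$$
$$C_S(\theta)\le2L^\star\exp\Big\{a^+-\sum_k\min(F_k,\,T_k)\Big\}. \tag{S11}$$

We prove Theorem 4 first, because the proof of Theorem 3(iii) reuses its argument.

**Proof of Theorem 4.** *Part (i).* By (S11), $C_S\le2L^\star$ everywhere. The $d_k$ are continuous and vanish at $\theta^\star$, so $\min_knd_k>a$ in a neighbourhood of $\theta^\star$.

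*Part (ii).* The positive constants $c,c'$ below may change from line to line and do not depend on $n$.

We have $|\eta_k|\le c_0^2$, the function $A''$ is positive and continuous, and $F_k$ increases as $h_k$ moves away from zero. Hence
$$\min(F_k,T_k)\ge c\min(h_k^2,1)\ge\frac{c\,h_k^2}{\max(1,c_0^2\|v\|^2)} .$$
Summing over $k$ and using Assumption 1,
$$\sum_k\min(F_k,T_k)\ge cn\min(\|v\|^2,1). \tag{S12}$$

Taylor's theorem gives $|d_k|\le c'\|v\|^3$ for $\|v\|\le1$. Choose $c_1\in(0,1]$ so small that $\max_kn|d_k|\le1$ on
$$\Theta_n=\{\|v\|\le c_1n^{-1/3}\}.$$
On this set the bound holds, so $C_S=L$ and $\overline N_S=d-a\le1+|a|$. Outside $\Theta_n$, (S11) and (S12) give $C_S\le2L^\star e^{-cn^{1/3}}$.

On $\{\|v\|\le n^{-1/2}\}$, we have $\sum_kF_k\le c'$ and $p_\Theta\ge c$. Thus $Z\ge cn^{-p/2}L^\star$, and
$$1-\mathrm E_{\overline\pi}[S]\le\frac{\overline C-Z}{Z}\le\frac1Z\int_{\Theta_n^c}C_S\,p_\Theta\,d\theta\le c'n^{p/2}e^{-cn^{1/3}}. \tag{S13}$$
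The power of $n$ is absorbed by changing the constants. Since $C_S\ge L$, the $\theta$-marginal of $\overline\pi$ dominates $(Z/\overline C)\pi$. This gives the total variation bound.

In both models, $|X-a|\le c'ne^{c'\|v\|}$. Theorem 1(iv) therefore gives $\overline N_S\le c'n^2e^{c'\|v\|}$. The prior expectation of $e^{c'\|v\|}$ is bounded uniformly in $n$. Hence $\Theta_n^c$ contributes at most $c'n^{2+p/2}e^{-cn^{1/3}}$ to
$$\mathrm E_{\overline\pi}[N]=\overline C^{-1}\int\overline N_S\,C_S\,p_\Theta\,d\theta,$$
while $\Theta_n$ contributes at most $1+|a|$. ∎

The next lemma is the reason that the threshold in Theorem 3 does not depend on the covariates.

**Lemma S1.** *If $\mu_1,\dots,\mu_n\in(0,1)$ have average $\bar\mu\le\mu_c$, then $\sum_kg(\mu_k)\ge n\,g(\bar\mu)$.*

**Proof.** Put $w=\mu(1-\mu)$. Since $2\mu-1=\tanh(\eta/2)=2w\sinh\eta$,
$$g(\mu)=(2\mu-1)\eta-4w\eta^2=g(1-\mu). \tag{S14}$$
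Differentiating with $d\eta/d\mu=1/w$ gives
$$g'(\mu)=2\sinh\eta-6\eta+4\eta^2\tanh(\eta/2),$$
$$w\,g''(\mu)=2\cosh\eta-6+8\eta\tanh(\eta/2)+\frac{2\eta^2}{\cosh^2(\eta/2)} .$$
For $|\eta|\ge1$, the last expression exceeds $3.08-6+3.69>0$. Thus $g$ is convex on $(0,\mu_e]$, where $\mu_e=1/(1+e)$.

Let $t$ be the tangent line of $g$ at $\mu_c$. Since $\sinh2<4$, we have $\eta_c>2$. It follows that
$$g(\mu_c)=0,\qquad g'(\mu_c)=-2\eta_c(\cosh\eta_c-2)<-7,\qquad \mu_e-\mu_c>0.149 .$$
Hence $t$ is decreasing and $t(\mu_e)<-1$. We check that $g\ge t$ on all of $(0,1)$:

- On $(0,\mu_e]$, this holds by convexity.
- On $[\mu_e,1-\mu_e]$, we have $|\eta|\le1$, so (S14) gives $g\ge-1>t$.
- On $[1-\mu_e,1)$, we have $g(\mu)=g(1-\mu)\ge t(1-\mu)\ge t(\mu)$.

The function equal to $g$ on $(0,\mu_c]$ and to $t$ on $(\mu_c,1)$ is therefore a convex minorant of $g$. Applying Jensen's inequality to it proves the lemma. ∎

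**Proof of Theorem 3.** *Part (i).* Choose $j$ with $x_j\ne0$. On the cone $\{x_j^\top v\ge\|x_j\|\|v\|/2\}$, the term $F_j=e^{\eta_j}(e^{h_j}-1-h_j)$ grows exponentially in $\|v\|$. The other $F_k$ are nonnegative, while $\sum_kT_k$ and $-\log p_\Theta$ grow at most quadratically. By (S9), $C_Bp_\Theta$ tends to infinity as $\|v\|\to\infty$ in this cone. The cone has infinite volume, so $\overline C=\infty$.

*Part (ii).* In logistic regression, $F_k\le|h_k|$. Thus $F_k-2T_k$ is bounded above, and $\overline C<\infty$ by (S10).

At $\theta=-\theta^\star$ we have $h_k=-2\eta_k$. The identity $A(-\eta)=A(\eta)-\eta$ gives
$$F_k=(2\mu_k-1)\eta_k,\qquad 2T_k=4\mu_k(1-\mu_k)\eta_k^2 .$$
By (S14), $F_k-2T_k=g(\mu_k)$. The score equation for the intercept is $\sum_k\mu_k=n\bar y$. Lemma S1 therefore gives $\sum_k(F_k-2T_k)\ge n\,g(\bar y)$ at this point.

Now write $\theta=-\theta^\star+\xi$. The function $\sum_kF_k$ is convex in $\xi$, so it lies above its tangent plane at $\xi=0$. The functions $2\sum_kT_k=v^\top Jv$ and $\log p_\Theta$ are quadratic. By (S9), there is a vector $\gamma$ such that
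$$C_B(\theta)p_\Theta(\theta)\ge L^\star e^{2a+ng(\bar y)}\,p_\Theta(-\theta^\star)\exp\Big\{\gamma^\top\xi-\tfrac12\xi^\top(2J+\Sigma^{-1})\xi\Big\}.$$
Removing the linear term cannot increase the Gaussian integral over $\xi$. Hence
$$\overline C\ge L^\star\det(I+2\Sigma J)^{-1/2}\exp\Big\{2a+ng(\bar y)-\tfrac12\theta^{\star\top}\Sigma^{-1}\theta^\star\Big\}.$$
Together with $Z\le L^\star$ and (4.1), this proves (5.1).

*Part (iii).* The inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013), states that for $\mu\in(0,1)$ and $h\in\mathbb R$,
$$\log(1-\mu+\mu e^h)-\mu h\le\frac{1-2\mu}{4\log\{(1-\mu)/\mu\}}\,h^2,$$
where the coefficient is $1/8$ at $\mu=1/2$. In our notation, it reads $F_k\le(\sinh\eta_k/\eta_k)\,T_k$.

If $|\eta_k|\le\eta_c-\zeta$, it follows that $2T_k-F_k\ge cT_k$ for a constant $c\in(0,1]$. By (S10),
$$C_B\le L^\star\exp\Big\{-c\sum_k\min(F_k,T_k)\Big\}.$$
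Also $C_B=L$ on $\Theta_n$. The argument leading from (S12) to (S13) now applies with $C_B$ in place of $C_S$, and shows that $\mathrm E_{\overline\pi}[S]\to1$. ∎
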